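\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bd}{\partial\mathcal{F}}
\newcommand{\inner}{\mathcal{E}\setminus\partial\mathcal{F}}
\newcommand{\TV}[1]{\|#1\|_{\rm TV}}
\DeclareMathOperator{\ext}{ext}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Universal Network Nullspace Property for Compressed Sensing over Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The network nullspace property of Jung and Hulsebos lets total variation minimization recover a clustered graph signal from $k$ nodes, provided these nodes are placed to fit the unknown clusters. We remove the dependence on the clusters. Every connected weighted graph with $N$ nodes has a single set of $O(k\log^3(2N/k))$ linear measurements from which total variation minimization recovers, exactly and stably, every clustered signal for which \emph{some} $k$ nodes have this property with a fixed constant. The count does not depend on the edge weights, the degrees or the number of boundary edges. It is optimal up to two logarithmic factors.
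\end{abstract}

\begin{IEEEkeywords}
compressed sensing, total variation, complex networks, network flows, convex optimization
\end{IEEEkeywords}

\section{Introduction}

Total variation (TV) minimization is a standard convex method for learning graph signals that are nearly constant on clusters. Jung and Hulsebos \cite{JH} proved that it is exact when the sampled nodes satisfy a flow condition, the network nullspace property (NNSP). The method does not use the partition into clusters, but the condition does. A sampling set that works for one partition can be useless for another.

In this paper we show that one measurement matrix, chosen from the graph alone, can replace all sampling sets of size $k$ at once. The recovery method is unchanged, and the error constant of \cite{JH} is preserved up to an arbitrarily small loss. The number of measurements grows by a factor $O(\log^3(2N/k))$, and each measurement is a linear combination of signal values. Both a logarithmic factor and the use of linear combinations are unavoidable.

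The result applies to every connected weighted graph. It is most useful when few nodes resolve a boundary with many edges. We also show that the NNSP is necessary for recovery from node samples. Our signal class is therefore, up to the value of the NNSP constant, everything that TV minimization can recover uniformly over a partition from $k$ ideally placed nodes.

Universal guarantees for TV minimization are usually stated in terms of the number $s$ of boundary edges; see \cite{NW} for images. On any graph with edge set $\E$, ordinary compressed sensing of the edge differences needs $O(s\log(2|\E|/s))$ measurements \cite{FR}. Sampling the ends of the boundary edges shows that one can take $k\le 2s$, but $k$ can be constant while $s$ is a power of $N$. The matrix has to be adapted to the graph, since i.i.d.\ Gaussian matrices need order $\sqrt N$ rows already on a chain \cite{CaiXu}. Node selection from the graph alone is studied in \cite{GB,JMP}, where the aim is to bound the number of wrong labels.

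The closest work is \cite{JH} and its successors. These give conditions that can be checked by flow algorithms \cite{JTV}, bounds for noisy samples \cite{JTM}, and a cut condition applied to stochastic block models \cite{JSBM}. Each of these conditions couples one sampling set with one partition.

Our main new ingredient is an inequality that bounds the interpolation cost of all $k$-node sets by a single Euclidean seminorm (Lemma~\ref{lem_fact}). We derive it by applying the Lov\'asz--Cherkassky theorem \cite{Lov,Cher} to independent random demands. On a chain graph it is a form of the Rademacher--Menshov inequality, and the resulting $\log^3N$ corresponds to the known bound on the approximate rank of the triangular matrix \cite{ALSV}.

\section{Problem Formulation}

\subsection{Graph Signal Representation of Data}

Let $\G=(\V,\E,\mathbf W)$ be a connected undirected graph with nodes $\V=\{1,\dots,N\}$, $N\ge2$, and edge weights $W_e>0$. We write $W(A,B)$ for the total weight of the edges between disjoint sets $A,B\subseteq\V$. Name the two ends of each edge $e^+$ and $e^-$. For a graph signal $x\in\R^\V$ and an edge set $\mathcal S\subseteq\E$, put
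\[
(Dx)[e]:=W_e\,(x[e^+]-x[e^-]),\qquad
\|x\|_{\mathcal S}:=\sum_{e\in\mathcal S}|(Dx)[e]|,\qquad
\TV{x}:=\|x\|_{\E}.
\]
We measure flows relative to capacity: a vector $f\in\R^\E$ sends the amount $W_ef[e]$ from $e^+$ to $e^-$. Its \emph{demands}, the net outflows at the nodes, form the vector $D^Tf$. The letter $C$ denotes absolute constants, which may differ between occurrences.

\subsection{Graph Signal Recovery}

We observe $\Phi x$ for a matrix $\Phi$ with $N$ columns and solve the linear program
\begin{equation}\label{eq_tv}
\hat x\in\argmin_{\tilde x\in\R^\V}\TV{\tilde x}\quad\text{s.t.}\quad\Phi\tilde x=\Phi x .
\end{equation}
The setting of \cite{JH} is $\Phi=\Phi_\M$, the restriction to a nonempty sampling set $\M\subseteq\V$.

\section{Recovery Conditions}

Let $\F$ be a partition of $\V$ into clusters. Its boundary $\bd$ consists of the edges whose ends lie in different clusters. A signal is \emph{clustered} with respect to $\F$ if
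\begin{equation}\label{eq_model}
x=\sum_{\Cl\in\F}a_\Cl\,\mathcal I_\Cl ,
\end{equation}
where $a_\Cl\in\R$ and $\mathcal I_A$ is the indicator of $A$.

\subsection{Network Nullspace Property}

The first part of the following definition is the condition of \cite{JH}, written with signed flows.

\begin{definition}
A sampling set $\M$ satisfies NNSP-$\F$ with constant $\kappa>1$ if, for each $\sigma\in\{-1,1\}^{\bd}$, some flow $f$ has zero demands outside $\M$ and obeys
\[
f[e]=\kappa\sigma_e\ \text{ for }e\in\bd,\qquad |f[e]|\le1\ \text{ for }e\in\inner .
\]
A partition $\F$ is \emph{$(k,\kappa)$-resolvable} if this holds for at least one sampling set with at most $k$ nodes.
\end{definition}

It was shown in \cite{JH} that the NNSP is sufficient for exact recovery, with a converse for one chain graph example. The converse holds in general. The argument is elementary, and a version of the implication (c)$\Rightarrow$(a) below appears in \cite{JSBM}.

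\begin{proposition}\label{prop}
For $\kappa>1$ the following are equivalent.
\begin{enumerate}
\item[(a)] $\M$ satisfies NNSP-$\F$ with constant $\kappa$.
\item[(b)] $\kappa\|u\|_{\bd}\le\|u\|_{\inner}$ for every signal $u$ that vanishes on $\M$.
\item[(c)] $\kappa W(A,\V\setminus\Cl)\le W(A,\Cl\setminus A)$ for all $\Cl\in\F$ and $A\subseteq\Cl\setminus\M$.
\end{enumerate}
Moreover, every signal \eqref{eq_model} is the unique solution of \eqref{eq_tv} with $\Phi=\Phi_\M$ if and only if these conditions hold for some $\kappa>1$.
\end{proposition}

Condition (c) can be checked with one minimum cut per cluster, so there is no need to search over $\sigma$.

\subsection{Exact Recovery of Clustered Signals}

By Proposition~\ref{prop}, the NNSP cannot be weakened as a condition on the nodes that are sampled. Our main result needs only that suitable nodes exist. Throughout, $1\le k\le N$ and
\[
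\gamma:=\frac{\kappa-1}{\kappa+1}.
\]

\begin{theorem}\label{thm_exact}
For every graph $\G$, every $k$ and every $\kappa>1$, there is a matrix $\Phi$ with at most
\[
C\gamma^{-2}\,k\log^3(2N/k)
\]
rows and the following property. For every $(k,\kappa)$-resolvable partition $\F$ and every signal $x$ of the form \eqref{eq_model}, the unique solution of \eqref{eq_tv} is $x$.
\end{theorem}

Two logarithms can be saved when no node has a degree much larger than the edge connectivity. Let $\Delta$ be the largest weighted degree of $\G$ and $\lambda$ the weight of its minimum cut.

\begin{theorem}\label{thm_regular}
Let $m\ge C(\Delta/\lambda)\,k\log N$. Let $\Phi x$ consist of $x[1]$ and the numbers
\[
\sum_{e\in\E}\xi_{j,e}\sqrt{W_e}\,(x[e^+]-x[e^-]),\qquad j=1,\dots,m,
\]
with independent standard Gaussian $\xi_{j,e}$. With probability at least $0.9$, the conclusion of Theorem~\ref{thm_exact} holds simultaneously for all $\kappa>1$.
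\end{theorem}

{\bf A partial converse.} Node samples cannot give a universal guarantee. In a star, the partition that separates one leaf from the rest is $(2,\kappa)$-resolvable for every $\kappa$, using that leaf and the centre. Any scheme that recovers all these signals from node samples, even an adaptive one, must read all $N-1$ leaves when $x=0$.

One logarithm is also necessary. Consider a chain graph with unit weights, $k\ge4$ and $s=\lfloor k/4\rfloor$. Every partition with at most $2s$ boundary edges is $(k,\kappa)$-resolvable for every $\kappa$. Suppose that $\Phi$ has $m$ rows and recovers all the corresponding signals. Then $\ker\Phi$ contains no nonzero constant, so $D(\ker\Phi)$ has codimension less than $m$ in $\R^{N-1}$. Every $2s$-sparse vector minimizes the $\ell_1$-norm on its coset of this subspace. By \cite[Thm.~10.11]{FR}, this forces
\[
m\ge\frac{s}{\ln9}\,\ln\frac{N-1}{4s}.
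\]
Thus the worst-case dependence on $k$ and $N$ in Theorem~\ref{thm_exact} is optimal up to a factor $\log^2(2N/k)$. Theorem~\ref{thm_regular} is of optimal order for bounded $\Delta/\lambda$ and $4\le k\le\sqrt N$.

\subsection{Recovery of Approximately Clustered Signals}

The next result covers arbitrary signals and includes an efficient construction.

\begin{theorem}\label{thm_stable}
For every graph $\G$, every $k$ and every $\varepsilon\in(0,1/2)$, there is a matrix $\Phi$ with at most $C\varepsilon^{-2}k\log^3(2N/k)$ rows, one of which measures $x[1]$, with the following property. For every $\kappa$ with $\gamma>2\varepsilon$, every $(k,\kappa)$-resolvable partition $\F$ and every $x\in\R^\V$, each solution of \eqref{eq_tv} satisfies
\begin{equation}\label{eq_bound}
\TV{\hat x-x}\le\frac{2}{\gamma-2\varepsilon}\,\|x\|_{\inner}
\le\frac{2}{\gamma-2\varepsilon}\min_{\mathbf a}\Big\|x-\sum_{\Cl\in\F}a_\Cl\mathcal I_\Cl\Big\|_{\rm TV}.
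\end{equation}
If the weights are integers bounded by a polynomial in $N$, a matrix with $O(\varepsilon^{-2}k\log^8N)$ rows can be drawn in polynomial time and has the same property with probability at least $0.9$.
\end{theorem}

For $\kappa=2$ the constant in \eqref{eq_bound} is $6/(1-6\varepsilon)$, compared with $6$ in \cite{JH}. The bound in \cite{JH} refers to a partition that the given samples resolve. In \eqref{eq_bound} we may choose the best of all $(k,\kappa)$-resolvable partitions, separately for each $x$.

\section{An Example}

Place $q\ge3$ hubs in a row. Join each two consecutive hubs by $q$ internally disjoint paths, each with three edges of weights $2,1,2$. The graph has $N=\Theta(q^2)$ nodes. The $q$ middle edges between two consecutive hubs form the boundary of a partition into two clusters. By Proposition~\ref{prop}(c), these two hubs satisfy the NNSP with $\kappa=2$.

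Suppose that we do not know which of these $q-1$ partitions is present. A fixed sampling set must contain a node from the closed neighbourhood of each interior hub, or else two step signals have the same samples. This takes at least $q-2$ nodes. Guarantees based on the number of boundary edges also require at least order $q$ measurements. Both counts are $\Omega(\sqrt N)$, whereas Theorem~\ref{thm_exact} gives $O(\log^3N)$.

\section{Conclusions}

If some $k$ nodes satisfy the NNSP with a fixed constant, then $O(k\log^3(2N/k))$ linear measurements suffice for TV minimization, without knowledge of these nodes or of the clusters.

Two questions remain open. We reach the optimal order $k\log N$ only for bounded $\Delta/\lambda$. Also, the matrix with exponent $3$ comes from a convex program that we do not know how to solve in polynomial time; our efficient construction for general graphs has exponent $8$.

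\section{Proofs}

We use the following published results.

\begin{enumerate}
\item[(F1)] \emph{Multiflows} \cite{Lov,Cher}. In an undirected capacitated graph with terminal set $T$, there is a fractional packing of paths, each joining two distinct terminals and avoiding the others, such that for every $t\in T$ the total weight of the paths ending at $t$ equals the minimum cut between $t$ and $T\setminus\{t\}$.

\item[(F2)] \emph{Gelfand numbers} \cite{CP}. If a matrix $A$ has $n$ columns of Euclidean norm at most $1$, then for each $m\ge1$ there is a subspace of $\R^n$ of codimension less than $m$ on which $\|Ay\|_2\le C\sqrt{\log(1+n/m)/m}\,\|y\|_1$.

\item[(F3)] \emph{Sparsification} \cite{BSS}. There is a reweighted subgraph of $\G$ with at most $4N$ edges in which every cut has between $1$ and $9$ times its weight in $\G$.

\item[(F4)] \emph{The $M^*$ bound} \cite[Thm.~9.4.2]{Ver}. Let $T\subset\R^n$ be bounded with $0\in T$, and let $w(T):=\mathbb E\sup_{y\in T}\langle\xi,y\rangle$ for a standard Gaussian vector $\xi$. If $\Xi$ is an $m\times n$ standard Gaussian matrix, then $\mathbb E\sup_{y\in T\cap\ker\Xi}\|y\|_2\le Cw(T)/\sqrt m$.

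\item[(F5)] \emph{Cut counting} \cite{KS}. For each integer $j\ge1$, at most $N^{2j}$ cuts have weight at most $j\lambda$.

\item[(F6)] \emph{Tree decompositions} \cite{Rae,HHR}. For polynomially bounded integer weights, one can compute in polynomial time a hierarchical partition of $\V$, with root $\V$, singleton leaves and height $h=O(\log N)$, that has the following property. If a multicommodity demand requires at most $W(X,\V\setminus X)$ to cross the cut of each set $X$ in the hierarchy, then it can be routed in $\G$ with congestion $\alpha=O(\log^2N\log\log N)$.
\end{enumerate}

We begin with the usual nullspace argument (cf.\ \cite{FR,JH}).

\begin{lemma}\label{lem_nsp}
Suppose that $\|u\|_{\bd}\le\rho\TV{u}$ for all $u\in\ker\Phi$, where $\rho<1/2$. Then each solution of \eqref{eq_tv} satisfies $\TV{\hat x-x}\le\frac{2}{1-2\rho}\|x\|_{\inner}$. If, in addition, $x$ has the form \eqref{eq_model} and one row of $\Phi$ samples a node, then $\hat x=x$.
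\end{lemma}

\begin{proof}
For $u=\hat x-x$, optimality and the triangle inequality give
\[
\|x\|_{\bd}+\|x\|_{\inner}\ge\TV{x+u}\ge\|x\|_{\bd}-\|u\|_{\bd}+\|u\|_{\inner}-\|x\|_{\inner}.
\]
Hence $2\|x\|_{\inner}\ge\TV u-2\|u\|_{\bd}\ge(1-2\rho)\TV u$. For clustered $x$ the left side is zero. Then $u$ is constant, because $\G$ is connected, and $u$ vanishes at the sampled node.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
Assume (a) and let $u$ vanish on $\M$. Choose $\sigma$ to match the signs of $Du$ on $\bd$. The corresponding flow gives
\[
0=\langle D^Tf,u\rangle=\langle f,Du\rangle\ge\kappa\|u\|_{\bd}-\|u\|_{\inner},
\]
which is (b). Taking $u=\mathcal I_A$ in (b) gives (c).

Assume (c), and fix $\sigma$ and a cluster $\Cl$. The prescribed boundary flow creates a demand $b[i]$ at each $i\in\Cl$, with $|b[i]|\le\kappa W(\{i\},\V\setminus\Cl)$. By the max-flow min-cut theorem, a feasible flow inside $\Cl$ can cancel these demands on $\Cl\setminus\M$ if $|\sum_{i\in A}b[i]|\le W(A,\Cl\setminus A)$ for all $A\subseteq\Cl\setminus\M$. This holds by (c), and (a) follows.

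Condition (b) gives exact recovery by Lemma~\ref{lem_nsp} with $\rho=1/(\kappa+1)$. Conversely, suppose that each $\mathcal I_\Cl$ is recovered uniquely. For nonempty $A\subseteq\Cl\setminus\M$, the signal $\mathcal I_\Cl-\mathcal I_A$ has the same samples, so
\[
0<\TV{\mathcal I_\Cl-\mathcal I_A}-\TV{\mathcal I_\Cl}=W(A,\Cl\setminus A)-W(A,\V\setminus\Cl).
\]
There are finitely many such inequalities, so (c) holds for some $\kappa>1$.
\end{proof}

To treat all sampling sets together, define the interpolation cost
\[
\ext_\M(u):=\min\{\TV r:\ r[i]=u[i]\text{ for all }i\in\M\}.
\]
We say that $\Phi$ has the \emph{universal NNSP} of order $k$ with accuracy $\varepsilon$ if
\begin{equation}\label{eq_univ}
\ext_\M(u)\le\varepsilon\TV u\qquad\text{for all }u\in\ker\Phi\text{ and all }|\M|\le k.
\end{equation}

\begin{lemma}\label{lem_transfer}
If \eqref{eq_univ} holds, then \eqref{eq_bound} holds for every $(k,\kappa)$-resolvable partition with $\gamma>2\varepsilon$.
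\end{lemma}

\begin{proof}
Let $\M$ satisfy NNSP-$\F$ with $|\M|\le k$, and let $u\in\ker\Phi$. Choose $r$ that agrees with $u$ on $\M$ and has $\TV r\le\varepsilon\TV u$. Applying Proposition~\ref{prop}(b) to $u-r$ gives
\[
(\kappa+1)\|u\|_{\bd}-\TV u=\kappa\|u\|_{\bd}-\|u\|_{\inner}\le\kappa\|r\|_{\bd}+\|r\|_{\inner}\le\kappa\varepsilon\TV u .
\]
So Lemma~\ref{lem_nsp} applies with $\rho=\frac1{\kappa+1}+\varepsilon$, for which $1-2\rho=\gamma-2\varepsilon$. The second inequality in \eqref{eq_bound} holds because clustered signals have no variation on $\inner$.
\end{proof}

It remains to construct a matrix with \eqref{eq_univ}. Consider the sparse routable demands
\[
\mathcal D_k:=\{g=D^Tf:\ \|f\|_\infty\le1,\ |\operatorname{supp}g|\le k\}.
\]
This is a finite union of polytopes, one for each set of $k$ nodes. Linear programming duality gives
\begin{equation}\label{eq_dual}
\max_{|\M|\le k}\ext_\M(u)=\max_{g\in\mathcal D_k}\langle g,u\rangle .
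\end{equation}
Different members of $\mathcal D_k$ may need the same edges. The next lemma shows that this conflict disappears if each may also use the supports of the others as free sources and sinks.

\begin{lemma}\label{lem_route}
Let $g_1,\dots,g_n\in\mathcal D_k$. There are flows $f_1,\dots,f_n$ such that each $g_j-D^Tf_j$ is supported on $\bigcup_{l\ne j}\operatorname{supp}g_l$, and
\[
\sum_{j=1}^nf_j[e]^2\le2\qquad\text{for all }e\in\E .
\]
\end{lemma}

\begin{proof}
Add $2n$ terminals $t_j^+,t_j^-$ to $\G$. Join $t_j^+$ to each node $i$ with $g_j[i]>0$, and $t_j^-$ to each node $i$ with $g_j[i]<0$, by an edge of capacity $|g_j[i]|$. Since $g_j\in\mathcal D_k$, some feasible flow from $t_j^+$ to $t_j^-$ saturates all edges at both terminals. Hence the minimum cut between any terminal and the others equals the total capacity of its edges. The packing of (F1) therefore saturates every added edge with paths that end at the terminal of that edge.

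Fix $j$ and take the paths that end at $t_j^+$ or $t_j^-$. Direct them away from $t_j^+$ and towards $t_j^-$; a path joining these two terminals is taken once. Delete the added edges, and let $f_j$ be the resulting flow in $\G$. By saturation, the path ends at $t_j^\pm$ contribute exactly $g_j$ to $D^Tf_j$. Every other path end lies in the support of some $g_l$ with $l\ne j$.

The packing respects the capacities, so $|f_j[e]|\le1$. Each path is used for at most two indices, so $\sum_j|f_j[e]|\le2$. These two bounds prove the claim.
\end{proof}

Let $\mu$ be a strictly positive probability vector on $\E$. On $Z:=\operatorname{range}D^T$ define the Euclidean norm
\[
\|g\|_\mu^2:=\min\Big\{\sum_{e}\mu_ef[e]^2:\ D^Tf=g\Big\},
\]
with inner product $\langle\cdot,\cdot\rangle_\mu$. Put $J:=\lceil\log_2(1+N/k)\rceil$, so that $J\le C\log(2N/k)$.

\begin{lemma}\label{lem_spec}
Let $g$ be a random element of $\mathcal D_k$ with finitely many values. Let $\theta_1\ge\theta_2\ge\dots$ be the eigenvalues of the operator $z\mapsto\mathbb E[\langle g,z\rangle_\mu\,g]$ on $Z$. Then
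\[
\sum_i\sqrt{\theta_i}\le J\sqrt{2k}.
\]
\end{lemma}

\begin{proof}
Let $g_1,\dots,g_n$ be independent copies of $g$. Let $Z_j$ be the subspace of $Z$ of vectors supported on $\bigcup_{l\ne j}\operatorname{supp}g_l$. For every outcome, Lemma~\ref{lem_route} gives
\[
\sum_{j=1}^n\operatorname{dist}_\mu(g_j,Z_j)^2\le\sum_e\mu_e\sum_{j=1}^nf_j[e]^2\le2 .
\]
The $n$ terms on the left have the same distribution, so each has mean at most $2/n$. The space $Z_n$ is independent of $g_n$ and has dimension at most $k(n-1)$. Hence some fixed subspace of at most this dimension has mean squared distance at most $2/n$ from $g$. This distance is minimized by the leading eigenvectors, so
\begin{equation}\label{eq_tail}
\sum_{i>k(n-1)}\theta_i\le\frac2n\qquad\text{for all }n\ge1 .
\end{equation}
Group the indices into the blocks $k(2^j-1)<i\le k(2^{j+1}-1)$ for $j=0,\dots,J-1$. These cover all indices, since $k(2^J-1)\ge N$. Block $j$ has at most $k2^j$ eigenvalues, and their sum is at most $2/2^j$ by \eqref{eq_tail}. By the Cauchy--Schwarz inequality, each block contributes at most $\sqrt{2k}$.
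\end{proof}

We now pass from random demands to all demands. This step uses the standard duality between factorization norms and trace norms (cf.\ \cite{LSS}).

\begin{lemma}\label{lem_fact}
There is a positive definite matrix $Q\in\R^{\E\times\E}$ with $Q_{e,e}\le1$ for all $e$, such that
\[
\ext_\M(u)\le2J\sqrt k\;\|Q^{1/2}Du\|_2\qquad\text{for all }u\in\R^\V\text{ and }|\M|\le k .
\]
\end{lemma}

\begin{proof}
Put $B:=J\sqrt{2k}$, and let $\mathcal X$ be the finite set of vertices of the polytopes forming $\mathcal D_k$. For $Q\succ0$ and $g\in Z$ define
\[
q_Q(g):=\sup_{u\in\R^\V}\big(2\langle g,u\rangle-\|Q^{1/2}Du\|_2^2\big).
\]
This is finite, nonnegative and convex in $Q$. We claim that some $Q\succ0$ satisfies
\begin{equation}\label{eq_claim}
Q_{e,e}+q_Q(g)<2\sqrt2\,B\qquad\text{for all }(e,g)\in\E\times\mathcal X .
\end{equation}

Suppose not. The vectors in $\R^{\E\times\mathcal X}$ that dominate the left sides of \eqref{eq_claim} for some $Q\succ0$ form a convex set. Separating it from the open orthant $\{y:\ y_{e,g}<2\sqrt2B\text{ for all }e,g\}$ gives a probability distribution on $\E\times\mathcal X$. Its marginals $\mu^0$ and $\nu$ satisfy
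\begin{equation}\label{eq_sep}
\sum_e\mu^0_eQ_{e,e}+\mathbb E_{g\sim\nu}\,q_Q(g)\ge2\sqrt2\,B\qquad\text{for all }Q\succ0 .
\end{equation}

Apply Lemma~\ref{lem_spec} to $g\sim\nu$ and $\mu_e:=\frac34\mu^0_e+\frac1{4|\E|}$. Let $z_i$ be a basis of eigenvectors that is orthonormal for $\langle\cdot,\cdot\rangle_\mu$. Choose flows $\phi_i$ with $D^T\phi_i=z_i$ and $\sum_e\mu_e\phi_i[e]^2=1$. For $\eta>0$ set
\[
Q:=\sum_i\sqrt{\theta_i}\,\phi_i\phi_i^T+\eta I .
\]
Then $\sum_e\mu^0_eQ_{e,e}\le\frac43\sum_e\mu_eQ_{e,e}\le\frac43(B+\eta)$.

Write $g=\sum_ia_iz_i$, so that $\mathbb Ea_i^2=\theta_i$. In particular, $a_i=0$ almost surely when $\theta_i=0$. Since $\langle\phi_i,Du\rangle=\langle z_i,u\rangle$, almost surely we have, for every $u$,
\[
2\langle g,u\rangle-\|Q^{1/2}Du\|_2^2
\le\sum_{i:\theta_i>0}\Big(2a_i\langle z_i,u\rangle-\sqrt{\theta_i}\,\langle z_i,u\rangle^2\Big)
\le\sum_{i:\theta_i>0}\frac{a_i^2}{\sqrt{\theta_i}} .
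\]
Thus $\mathbb E\,q_Q(g)\le B$. Since $7/3<2\sqrt2$, this contradicts \eqref{eq_sep} for small $\eta$, and \eqref{eq_claim} is proved.

Take $Q$ as in \eqref{eq_claim}, and let $a:=\max_eQ_{e,e}$ and $b:=\max_{g\in\mathcal X}q_Q(g)$. Then $ab\le(a+b)^2/4\le2B^2$. The matrix $Q':=Q/a$ has diagonal entries at most $1$, and $q_{Q'}(g)=a\,q_Q(g)\le4J^2k$ for $g\in\mathcal X$. Optimizing the scale of $u$ in the definition of $q_{Q'}$ gives
\[
\langle g,u\rangle\le2J\sqrt k\,\|(Q')^{1/2}Du\|_2 .
\]
The maximum in \eqref{eq_dual} is attained on $\mathcal X$, so $Q'$ is the required matrix.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_stable}]
By Lemma~\ref{lem_transfer} it suffices to obtain \eqref{eq_univ}. Appending the row that measures $x[1]$ preserves this property.

\emph{Existence.} The coarea formula $\TV u=\int_\R\TV{\mathcal I_{\{u>t\}}}\,dt$ shows that the sparsifier of (F3) multiplies the TV of each signal by a factor in $[1,9]$. Hence \eqref{eq_univ} for the sparsifier with accuracy $\varepsilon/9$ implies \eqref{eq_univ} for $\G$. We may therefore assume $|\E|\le4N$.

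Take $Q$ from Lemma~\ref{lem_fact}, and let $m\ge k$. The columns of $Q^{1/2}$ have norm at most $1$. Let $\Psi$ be a matrix with fewer than $m$ rows whose kernel is the subspace that (F2) provides for $Q^{1/2}$. Put $\Phi:=\Psi D$. For $u\in\ker\Phi$ and $|\M|\le k$,
\[
\ext_\M(u)\le CJ\sqrt{\frac{k\log(1+4N/m)}{m}}\;\TV u\le C\sqrt{\frac{kJ^3}{m}}\;\TV u .
\]
Thus $m=\lceil C\varepsilon^{-2}kJ^3\rceil$ suffices.

\emph{Efficient construction.} Take the hierarchy of (F6) and put $c_X:=W(X,\V\setminus X)$. We attach a probability vector $\pi_X$ to each set $X$, in the manner of oblivious routing \cite{Rae}. For a leaf it is the point mass. For any other set $Y$, put
\[
\bar c_Y:=\sum_{X\text{ child of }Y}c_X,\qquad
\pi_Y:=\frac1{\bar c_Y}\sum_{X\text{ child of }Y}c_X\pi_X .
\]
For $X\ne\V$ with parent $p(X)$, define $(Ru)_X:=c_X\langle\pi_X-\pi_{p(X)},u\rangle$. Telescoping gives $u[i]=\langle\pi_\V,u\rangle+\sum_{X\ni i,\,X\ne\V}(Ru)_X/c_X$.

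Let $g\in\mathcal D_k$ and $g(X):=\sum_{i\in X}g[i]$. Then $g(\V)=0$ and $|g(X)|\le c_X$, and $g(X)\ne0$ for at most $kh$ sets. Therefore
\begin{equation}\label{eq_tree}
\langle g,u\rangle=\sum_{X\ne\V}\frac{g(X)}{c_X}(Ru)_X\le\sqrt{kh}\,\|Ru\|_2 .
\end{equation}

Fix a depth. For each $X$ at this depth and each pair of nodes $i,j$, ask to send $c_X\pi_X[i]\pi_{p(X)}[j]$ from $i$ to $j$. The children of a set $Y$ together request $\bar c_Y\pi_Y[i]\pi_Y[j]$. Since $c_X\le\bar c_X$ for every set with children, induction gives $\bar c_Y\pi_Y(U)\le c_U$ for each proper descendant $U$ of $Y$. The cut of a set $U$ is crossed only by the requests of one such $Y$, a proper ancestor of $U$. So the total crossing demand is at most $2c_U$.

By (F6), there are flows $\phi_X$ with $D^T\phi_X=c_X(\pi_X-\pi_{p(X)})$ such that $\sum_X|\phi_X[e]|\le2\alpha$ at each depth. We have $(Ru)_X=\langle\phi_X,Du\rangle$ and $\sum_X\phi_X[e]^2\le4\alpha^2h$. Hence $T:=\{Ru:\TV u\le1\}$ lies in the convex hull of $2|\E|$ vectors of norm at most $2\alpha\sqrt h$, and $w(T)\le C\alpha\sqrt{h\log N}$.

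Let $\Phi:=\Xi R$, where $\Xi$ is standard Gaussian with $m$ rows. By (F4), Markov's inequality, \eqref{eq_dual} and \eqref{eq_tree}, property \eqref{eq_univ} holds with probability at least $0.9$ once $m\ge C\varepsilon^{-2}kh^2\alpha^2\log N$. This is $O(\varepsilon^{-2}k\log^8N)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_exact}]
Use Theorem~\ref{thm_stable} with $\varepsilon=\gamma/4$. For a clustered signal, \eqref{eq_bound} shows that $\hat x-x$ is constant. It vanishes at node $1$, so $\hat x=x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_regular}]
Let $\M$ satisfy NNSP-$\F$ with $|\M|\le k$, and let $b_i$ be the weight of the boundary edges at node $i$. Summing Proposition~\ref{prop}(c) over the clusters, with $A=\Cl\setminus\M$, gives $\sum_{i\notin\M}b_i\le\sum_{i\in\M}(\Delta-b_i)$. Hence $\sum_{e\in\bd}W_e\le k\Delta/2$. With $(Lu)[e]:=(Du)[e]/\sqrt{W_e}$, the Cauchy--Schwarz inequality yields
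\begin{equation}\label{eq_cs}
\|u\|_{\bd}\le\sqrt{k\Delta/2}\;\|Lu\|_2 .
\end{equation}

By the coarea formula, $T:=\{Lu:\TV u\le1\}$ is the convex hull of the vectors $y_A:=L\mathcal I_A/W(A,\V\setminus A)$ for $\emptyset\ne A\subsetneq\V$. They satisfy $\|y_A\|_2^2=1/W(A,\V\setminus A)$. By (F5), at most $N^{4j}$ cuts have weight in $[j\lambda,(j+1)\lambda)$. For $t\ge4\sqrt{\ln N}$, a union bound gives
\[
\mathbb P\Big\{\sup_{y\in T}\langle\xi,y\rangle\ge t/\sqrt\lambda\Big\}\le\sum_{j\ge1}2N^{4j}e^{-jt^2/2}\le4e^{-t^2/4}.
\]
So $w(T)\le C\sqrt{\log(N)/\lambda}$. By (F4) and Markov's inequality, with probability at least $0.9$,
\[
\|Lu\|_2\le C\sqrt{\frac{\log N}{\lambda m}}\;\TV u\qquad\text{for all }u\in\ker\Phi .
\]
This event does not depend on $\F$ or $\kappa$. On it, \eqref{eq_cs} and the choice of $m$ give $\|u\|_{\bd}\le\TV u/4$, and Lemma~\ref{lem_nsp} completes the proof.
\end{proof}

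\end{document}
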